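# The Shape of Robust Value Spaces: Exact Description, Sharp Non-convexity and Universality

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust value space of a Robust Markov Decision Process (RMDP) is the set of worst-case value functions of its stationary policies. For $s$-rectangular uncertainty, Wang et al. (2022) expressed this space through an infinite family of cones. They asked how non-convex it can be and what happens without rectangularity. We strengthen their theorem and answer both questions. For polyhedral uncertainty, we replace the infinite family by finitely many determinantal inequalities of optimal degree. For every compact $s$-rectangular set, we construct a nonexpansive retraction onto the value space. It shows that the space is contractible and lies within $\gamma/(1+\gamma)$ times its diameter of its convex hull. The exact worst-case constant is $\frac{S-2}{S-1}\cdot\frac{\gamma}{1+\gamma}$ once the number $S$ of states passes an explicit threshold. Without rectangularity, we classify the value spaces of semialgebraic uncertainty sets up to homeomorphism. They are precisely the finite connected simplicial complexes, and each one occurs when the uncertainty set is a line segment.

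## 1. Introduction

Policy optimization can be viewed as a search over the value functions that policies attain. For a Markov Decision Process (MDP), these form a polytope that need not be convex (Dadashi et al., 2019). In an RMDP, each policy is evaluated against the worst transition kernel in an uncertainty set, and the geometry is less well understood.

Wang et al. (2022) described the robust value space of an $s$-rectangular RMDP state by state. Their description involves a union over all randomized decisions, which they reduce to a finite union under $(s,a)$-rectangularity. They showed that the space need not be star-convex. They left open how far from convex it can be, how this depends on the numbers of states and actions, and what geometry general uncertainty sets produce.

In this work we prove the following.

- **A finite description (Theorem 3.2).** If there are $A$ actions and each state has at most $m$ extreme kernels, the value space is given by explicit inequalities of degree at most $\min(A,m)$. This degree is necessary from three states on. With two states the space is always a polytope.
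- **The global shape (Theorem 4.2).** Every $s$-rectangular value space is an order-preserving, nonexpansive retract of $\mathbb R^{\mathcal S}$.
- **The extent of non-convexity (Theorem 4.4).** We determine the largest relative distance to the convex hull exactly when $(S-1)(1-\gamma)\ge4+2\gamma$, and within a factor $(S-2)/(S-1)$ otherwise.
- **A classification without rectangularity (Theorem 4.7).** Every finite connected simplicial complex is homeomorphic to a robust value space, even with only one uncertain scalar parameter. For semialgebraic uncertainty, nothing else occurs.

We also identify when deterministic decisions suffice in the formula of Wang et al., and give a robust form of the Line Theorem. The constructions are specified in Appendix A and the proofs are in Appendix B.

## 2. Preliminaries

*Notations.* Vector inequalities are coordinate-wise. Distances and diameters refer to the sup-norm. We write $t_+=\max(t,0)$ and $\operatorname{clip}(t;\alpha,\beta)=\min(\max(t,\alpha),\beta)$. The probability simplex over $\mathcal U$ is $\Delta_{\mathcal U}$. A *polytope* is a finite union of convex polytopes. A set is *semialgebraic* if membership is determined by the signs of finitely many polynomials. Simplicial complexes are nonempty and are identified with their underlying spaces.

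### 2.1 Robust Markov Decision Processes

An RMDP has a set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $A$ actions, rewards $r_{s,a}\in\mathbb R$, a discount factor $\gamma\in(0,1)$, and a nonempty compact uncertainty set $\mathcal P\subseteq(\Delta_{\mathcal S})^{\mathcal S\times\mathcal A}$. A policy $\pi\in\Pi=(\Delta_{\mathcal A})^{\mathcal S}$ has value $V^{\pi,P}=(I-\gamma P^\pi)^{-1}r^\pi$ under a kernel $P$. Its robust value and the robust value space are

$$V^{\pi,\mathcal P}(s)=\min_{P\in\mathcal P}V^{\pi,P}(s),\qquad \mathcal V^{\mathcal P}=\{V^{\pi,\mathcal P}:\pi\in\Pi\}.$$

The robust value is continuous in $\pi$, so $\mathcal V^{\mathcal P}$ is compact and connected.

The set $\mathcal P$ is *$s$-rectangular* if it is a product of sets $\mathcal P_s\subseteq(\Delta_{\mathcal S})^{\mathcal A}$. It is *$(s,a)$-rectangular* if it is a product over state-action pairs. In the $s$-rectangular case, put

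$$T_s^{\pi_s}x=\min_{P_s\in\mathcal P_s}\sum_a\pi_{s,a}\big(r_{s,a}+\gamma\langle P_{s,a},x\rangle\big).$$

Then $V^{\pi,\mathcal P}$ is the unique solution of the equations $x_s=T_s^{\pi_s}x$, $s\in\mathcal S$ (Wiesemann et al., 2013).

### 2.2 The Known Description

Let $\mathcal P$ be $s$-rectangular. Write $T_s^a$ for the operator of the deterministic decision $a$, and set

$$T_s^-x=\min_{\pi_s}T_s^{\pi_s}x=\min_aT_s^ax,\qquad T_s^+x=\max_{\pi_s}T_s^{\pi_s}x.$$

Each of these operators satisfies

$$T_sx-T_sx'\le\gamma\max_j(x_j-x_j').\tag{1}$$

In this notation, the main theorem of Wang et al. (2022, Section 4.2) reads

$$\mathcal V^{\mathcal P}=\{x:T_s^-x\le x_s\le T_s^+x\ \ \forall s\}\ \supseteq\ \{x:T_s^-x\le x_s\le\max_aT_s^ax\ \ \forall s\},\tag{2}$$

and the inclusion is an equality under $(s,a)$-rectangularity. The first equality holds because $T_s^{\pi_s}x$ takes every value in $[T_s^-x,T_s^+x]$ as $\pi_s$ varies. The condition $x_s\le T_s^+x$ is their infinite union of cones.

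## 3. The State-wise Description Revisited

We first remove the infinite union. Suppose that $\operatorname{conv}\mathcal P_s=\operatorname{conv}\{P_s^1,\dots,P_s^m\}$ for every $s$. We call such an $s$-rectangular set *$m$-generated*. Define the $A\times m$ matrix of affine functions

$$M_s(x)_{aj}=r_{s,a}+\gamma\langle P^j_{s,a},x\rangle-x_s .$$

The idea, which goes back to the basic solutions of matrix games of Shapley and Snow (1950), is to test finitely many decisions that depend on $x$. Take a nonempty set $I=\{a_1<\dots<a_k\}$ of rows and a set $J$ of $k-1$ columns. Let $u_s^{I,J}(x)\in\mathbb R^{\mathcal A}$ vanish outside $I$ and have entry

$$(-1)^i\det M_s(x)_{I\setminus\{a_i\},J}$$

at $a_i$. The empty determinant is $1$. Let $\mathcal U_s$ be the finite collection of polynomial maps $\pm u_s^{I,J}$.

**Lemma 3.1.** *We have $x_s\le T_s^+x$ if and only if some $u\in\mathcal U_s$ satisfies $u(x)\ge0$, $u(x)\ne0$ and $u(x)^\top M_s(x)\ge0$.*

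This gives an exact finite formula, whose degree turns out to be optimal.

**Theorem 3.2.** *For an $m$-generated uncertainty set,*

$$\mathcal V^{\mathcal P}=\bigcap_{s}\left[\bigcup_{a,j}\{x:M_s(x)_{aj}\le0\}\ \cap\bigcup_{u\in\mathcal U_s}\{x:0\ne u(x)\ge0,\ u(x)^\top M_s(x)\ge0\}\right].\tag{3}$$

*Moreover:*

1. *Every polynomial in (3) has degree at most $\min(A,m)$.*
2. *If $S\le2$, then $\mathcal V^{\mathcal P}$ is a polytope.*
3. *For all $S\ge3$, $A\ge2$, $m\ge1$ and $\gamma$, there is an $m$-generated RMDP for which every description of $\mathcal V^{\mathcal P}$ by signs of finitely many polynomials uses degree at least $\min(A,m)$.*

When $A,m\ge2$, the spaces in part 3 are not polytopes. Hence no fixed finite set of decisions can replace $\Delta_{\mathcal A}$ in (2). By part 2, this curvature cannot be seen in two-state examples.

We can also replace the sufficient condition for equality in (2) by an exact one. It is a state-wise form of the weak simultaneous solvability of Grand-Clément, Si and Wang (2024).

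**Proposition 3.3.** *Let $\mathcal P$ be $s$-rectangular. The inclusion in (2) is an equality for all rewards if and only if, for every $s$ and $x$, a single $P_s\in\mathcal P_s$ minimizes $\langle P_{s,a},x\rangle$ for all actions $a$ at once.*

## 4. Global Geometry of Robust Value Spaces

In Sections 4.1 and 4.2, $\mathcal P$ is any compact $s$-rectangular set. In Section 4.3 we drop rectangularity.

### 4.1 A Retraction onto the Value Space

Given a target vector $w$, let each state come as close to its target as its decisions allow. This leads to the equations

$$z_s=\operatorname{clip}(w_s;T_s^-z,T_s^+z),\qquad s\in\mathcal S.\tag{4}$$

**Lemma 4.1.** *Equations (4) have a unique solution $z=R(w)$. We have $R(w)\in\mathcal V^{\mathcal P}$ for all $w$, and $R(v)=v$ for $v\in\mathcal V^{\mathcal P}$. Furthermore,*

$$\max_j\big(R(w)_j-R(w')_j\big)_+\le\max_j(w_j-w_j')_+.\tag{5}$$

Although the value space need not be star-convex, the map $R$ gives it several properties of a convex set.

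**Theorem 4.2.** *For $s$-rectangular $\mathcal P$, the map $R$ is an order-preserving, $1$-Lipschitz retraction of $\mathbb R^{\mathcal S}$ onto $\mathcal V^{\mathcal P}$. The space $\mathcal V^{\mathcal P}$ is contractible and is a lattice in the coordinate-wise order. Any two of its points $v,v'$ are joined within it by a path of length $\|v-v'\|_\infty$. If $A>S$, then for Lebesgue-almost every reward vector it is homeomorphic to $[0,1]^S$.*

### 4.2 The Distance to the Convex Hull

We measure non-convexity by

$$\kappa(S,A,\gamma)=\sup\ \frac{\max_{y\in\operatorname{conv}\mathcal V^{\mathcal P}}\operatorname{dist}(y,\mathcal V^{\mathcal P})}{\operatorname{diam}\mathcal V^{\mathcal P}},$$

where the supremum runs over $s$-rectangular RMDPs with these parameters and positive diameter.

To approximate $y$ by a value function, we move $y$ towards the center of a bounding cube and then apply $R$. The next lemma controls the states that miss their target. Its bounds involve only the other $S-1$ coordinates, which is what produces the exact constant.

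**Lemma 4.3.** *Let $S\ge2$, $z=R(w)$ and $v\in\mathcal V^{\mathcal P}$. Then*

$$z_s<w_s\ \Longrightarrow\ v_s-z_s\le\gamma\max_{j\ne s}(v_j-w_j)_+,$$

$$z_s>w_s\ \Longrightarrow\ z_s-v_s\le\gamma\max_{j\ne s}(w_j-v_j)_+.$$

**Theorem 4.4.** *For all $S,A\ge2$ and $\gamma\in(0,1)$,*

$$\frac{S-2}{S-1}\cdot\frac{\gamma}{1+\gamma}\ \le\ \kappa(S,A,\gamma)\ \le\ \frac{\gamma}{1+\gamma}.$$

*The left inequality is an equality whenever $(S-1)(1-\gamma)\ge4+2\gamma$. If $A\ge S-1$, the same statements hold with the supremum restricted to ordinary MDPs.*

Beyond the threshold, worst-case non-convexity therefore increases strictly with the number of states and does not depend on the number of actions. Its supremum over all sizes is $\gamma/(1+\gamma)$.

### 4.3 General Uncertainty Sets

Without rectangularity, different initial states may face different worst-case kernels. We use this freedom to realize the images of concave maps. Call $f:\Delta_{\mathcal A}\to\mathbb R^n$ a *min-map* if

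$$f_i(p)=\min_{j\in J_i}\langle b_j,p\rangle,\qquad b_j\in[0,\tfrac12]^{\mathcal A},\tag{6}$$

where $J_1,\dots,J_n$ are disjoint, nonempty, finite index sets.

**Lemma 4.5.** *For every min-map $f$ and every $\gamma$, each of the following classes contains an RMDP whose value space is a positive multiple of $f(\Delta_{\mathcal A})$ with constant coordinates appended:*

1. *RMDPs with $n+3$ states and a finite uncertainty set, which may also be replaced by its convex hull;*
2. *RMDPs whose uncertainty set is a line segment of length at most $\eta$, for any prescribed $\eta\in(0,1]$.*

For example, take two actions, $p=(t,1-t)$, and

$$f(p)=\tfrac14\big(\min(2t,1-t),\ \min(t,2-2t)\big).$$

This map traces the boundary of a triangle. So a five-state RMDP can have a circle as its value space, up to homeomorphism.

Concavity appears to be a strong restriction on $f$. The key step is to show that it places no restriction on the topology of the image.

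**Lemma 4.6.** *Every finite connected simplicial complex of dimension $d$ is homeomorphic to the image of a min-map into $\mathbb R^{2d+1}$.*

The proof places the vertices along a curve that increases in every coordinate. Each simplex can then be reached from the first vertex by a path with convex coordinates, and the paths for different simplices can be run in separate corners of $\Delta_{\mathcal A}$. The two lemmas together give the classification.

**Theorem 4.7.** *Fix $\gamma\in(0,1)$. For a topological space $X$, the following are equivalent.*

1. *$X$ is homeomorphic to a finite connected simplicial complex.*
2. *$X$ is homeomorphic to some $\mathcal V^{\mathcal P}$ with $\mathcal P$ compact and semialgebraic.*
3. *$X$ is homeomorphic to some $\mathcal V^{\mathcal P}$ with $\mathcal P$ finite.*
4. *$X$ is homeomorphic to some $\mathcal V^{\mathcal P}$ with $\mathcal P$ a line segment.*

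*The segment can be arbitrarily short. A complex of dimension $d$ can be realized with $2d+4$ states, with $\mathcal P$ either finite or a convex polytope.*

For $d\ge1$, the number of states is optimal up to an additive $3$. Indeed, the van Kampen–Flores theorem states that the $d$-skeleton of the $(2d+2)$-simplex does not embed in $\mathbb R^{2d}$ (see Matoušek, 2003).

## 5. Discussion

### 5.1 A Robust Line Theorem

In an MDP, policies that differ at only one state have values on a line segment (Dadashi et al., 2019). Wang et al. (2022, Section 5.3) point to the difficulty of finding an expression for the robust analogue. It is a lower envelope of the non-robust lines.

Fix $\pi$ and $s$. Let $N\ge0$ be the first time the process is in $s$, with $\gamma^\infty=0$, and define

$$\alpha_j^P=\mathbb E_j^{\pi,P}\Big[\sum_{k<N}\gamma^kr_{s_k,a_k}\Big],\qquad\beta_j^P=\mathbb E_j^{\pi,P}[\gamma^N],\qquad\xi_j(t)=\min_{P\in\mathcal P}(\alpha_j^P+\beta_j^Pt).$$

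**Proposition 5.1.** *For $s$-rectangular $\mathcal P$, the robust values of the policies that agree with $\pi$ outside $s$ form the curve $\xi([t^-,t^+])$ for some $t^-\le t^+$. Here $\xi_s(t)=t$, and every other coordinate is concave, nondecreasing and $\gamma$-Lipschitz.*

### 5.2 Which Couplings Change the Geometry

Some non-rectangular sets behave like rectangular ones. Grand-Clément, Si and Wang (2024) show that, for rewards $r_{s,a}$, a compact $r$-rectangular set gives every policy the same robust value as the smallest $(s,a)$-rectangular set containing it. Theorem 4.2 and the upper bounds of Theorem 4.4 therefore hold for $r$-rectangular sets too.

Theorem 4.7 shows that convexity, low dimension and small diameter of $\mathcal P$, even together, do not guarantee contractibility.

## 6. Related Works

The closest work is Wang et al. (2022), from which we take the problem and formula (2). It extends the value polytope of Dadashi et al. (2019), whose cell structure was studied by Wu and De Loera (2022). Anderson and Montúfar (2026) give a determinantal description of the value space for a different model, partially observable MDPs.

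The relation between $s$-rectangular RMDPs and concurrent stochastic games is known; see Suilen and Pérez (2026). They also discuss a three-state example of Zhong and Ye (2026) with an irrational optimal value, which already signals nonlinearity. Lemma 3.1 adapts the argument of Shapley and Snow (1950). Theorem 3.2 adds the description of the whole value space and its optimal degree.

Order-preserving nonexpansive retracts, and their lattice and metric properties, are studied by Akian, Gaubert and Vannucci (2021) for fixed-point sets of Shapley operators. Deriving such properties from a retraction is standard. Our contribution is the retraction (4) for value spaces and its use in Theorem 4.4.

Encoding polynomials by shared transition parameters is a known device in hardness proofs (Engelen et al., 2026; Suilen and Pérez, 2026), and we use a one-variable version in Lemma 4.5. Embedding complexes along the moment curve is classical (see Matoušek, 2003). Theorem 4.7 is in the spirit of the universality theorem for Nash equilibria of Datta (2003).

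## 7. Conclusion and Future Work

Under $s$-rectangularity, robust value spaces are contractible, obey a sharp bound on non-convexity, and have finite descriptions of optimal degree when the uncertainty is polyhedral. With one scalar parameter shared between states, every finite connected complex can occur.

We have not determined $\kappa$ exactly below the threshold in Theorem 4.4. Our classification is up to homeomorphism and assumes semialgebraic uncertainty, so it remains to characterize value spaces as subsets of $\mathbb R^{\mathcal S}$. It would also be interesting to know which topologies arise from exactly two kernels.

## Appendix A. Details of the RMDPs

Rewards that are not specified are zero. Transitions and rewards specified without mention of an action apply to all actions.

**Construction 1 (Theorem 3.2).** The states are $0,\dots,S-1$. Every state other than $0$ is absorbing, with reward $1-\gamma$ for the first action and $2(1-\gamma)$ for the others.

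Let $k=\min(A,m)$ and choose distinct $\alpha_1,\dots,\alpha_k\in[0,1]$. State $0$ has kernels $P_0^1,\dots,P_0^k$. Under $P_0^j$, action $j$ leads to state $1$ with probability $\alpha_j$ and to state $2$ otherwise, while the other actions in $\{1,\dots,k\}$ stay at $0$. Any further actions at state $0$ duplicate action $k$.

**Construction 2 (Theorem 4.4).** Let $n=S-1$. States $1,\dots,n$ are absorbing, with reward $0$ for the first action and $1-\gamma$ for the others. At state $0$, each action may lead to any distribution on $\{1,\dots,n\}$.

In the non-robust variant, action $j\le n$ at state $0$ leads to state $j$, and further actions duplicate action $n$.

**Construction 3 (Lemma 4.5, part 1).** Let $f$ be as in (6) and put $J=\bigcup_iJ_i$. The states are outputs $1,\dots,n$, a control state $c$, and absorbing states $\top$ and $\bot$. The reward at $\top$ is $1-\gamma$. The kernels are as follows.

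- For $j\in J_i$, kernel $P^j$ sends output $i$ to $c$ and all other outputs to $\top$. Action $a$ at $c$ leads to $\top$ with probability $b_{j,a}$ and to $\bot$ otherwise.
- One more kernel $P^\ast$ sends all outputs to $\top$ and sends $c$ to $\bot$.

**Construction 4 (Lemma 4.5, part 2).** Choose distinct nodes $\theta_j\in(0,1)$ for $j\in J$, with mutual distances at least some $\delta\in(0,1]$. By Hermite interpolation, there are polynomials $H_j$ with $H_j(0)=0$, $H_j(\theta_l)=\mathbf 1[j=l]$ and $H_j'(\theta_l)=0$ for all $l\in J$. Put

$$q_a=\sum_{j\in J}b_{j,a}H_j^2,\qquad B=1+\max_a\max_{[0,1]}|q_a''|,\qquad h_i(\theta)=B(2/\delta)^{2|J|}\prod_{j\in J_i}(\theta-\theta_j)^2.$$

We define kernels $P_\theta$ for $\theta\in[0,1]$. There is an absorbing state $\bot$. For each polynomial $g=\sum_{k=0}^Dg_k\theta^k$ among the $q_a$ and the $\gamma h_i$, add a chain of states $(g,0),\dots,(g,D)$. State $(g,k)$ has reward $g_k/(\gamma\eta)^k$. For $k<D$ it moves to $(g,k+1)$ with probability $\eta\theta$ and to $\bot$ otherwise. State $(g,D)$ moves to $\bot$.

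Add a control state $c$, where action $a$ leads to $(q_a,0)$. Finally add outputs $1,\dots,n$, where output $i$ moves to $c$ or to $(\gamma h_i,0)$ with probability $1/2$ each.

The kernel $P_\theta$ is affine in $\theta$, so $\{P_\theta:\theta\in[0,1]\}$ is a segment of length at most $\eta$.

## Appendix B. Proofs

We write $\mathcal V$ for $\mathcal V^{\mathcal P}$.

### Proof of Lemma 3.1

Let $M=M_s(x)$. For $p\in\Delta_{\mathcal A}$ we have $T_s^px-x_s=\min_j(p^\top M)_j$. So $x_s\le T_s^+x$ holds exactly when

$$Q=\{p\in\Delta_{\mathcal A}:p^\top M\ge0\}$$

is nonempty. A vector $u(x)$ as in the statement gives a point of $Q$ after normalization.

Conversely, let $p$ be a vertex of $Q$. Let $I$ be its support and $J_0=\{j:(p^\top M)_j=0\}$. The left kernel of $M_{I,J_0}$ contains $p_I$. If it had dimension at least two, it would contain a vector $e\ne0$ with coordinate sum zero. Then $p\pm\epsilon e\in Q$ for small $\epsilon$, contradicting the choice of $p$.

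Hence $M_{I,J_0}$ has rank $|I|-1$. Choose a set $J\subseteq J_0$ of $|I|-1$ independent columns. The vector $u_s^{I,J}(x)$ is nonzero, and by Laplace expansion its restriction to $I$ lies in the left kernel of $M_{I,J}$. That kernel is spanned by $p_I$. So one of $\pm u_s^{I,J}(x)$ is a positive multiple of $p$. ∎

### Proof of Theorem 3.2

The inequality $T_s^-x\le x_s$ says that some entry of $M_s(x)$ is nonpositive. Together with (2) and Lemma 3.1, this gives (3).

*Part 1.* By Laplace expansion, every entry of $u$ and of $u^\top M_s$ is zero or, up to sign, a minor of $M_s$. Such a minor has degree at most $\min(A,m)$.

*Part 2.* For $S=1$, the space is an interval. For $S=2$, label the states $1,2$ and put $t=x_1-x_2$. Then

$$M_s(x)_{aj}=(r_{s,a}+\gamma x_2-x_s)+t\,\gamma P_{s,a}^j(1).$$

The first term is the same in all columns. By multilinearity, a minor of order $k\ge1$ is therefore $t^{k-1}$ times an affine function.

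Thus $\mathcal V$ is a finite union of sets defined by strict and non-strict affine inequalities. Since $\mathcal V$ is compact, it is the union of the closures of the nonempty ones, and these are convex polytopes.

*Part 3.* Use Construction 1. At a state $j\ne0$, condition (2) says $x_j\in[1,2]$. Put

$$\lambda_a=\alpha_a(x_1-x_0)+(1-\alpha_a)(x_2-x_0).$$

For $a,j\le k$ we have $M_0(x)_{aj}=-(1-\gamma)x_0+\gamma\lambda_a\mathbf 1[a=j]$. Where all $\lambda_a$ are positive, it follows that

$$T_0^+x-x_0=-(1-\gamma)x_0+\gamma\max_p\min_ap_a\lambda_a=-(1-\gamma)x_0+\frac{\gamma}{\sum_a1/\lambda_a}.$$

Fix $(x_1,\dots,x_{S-1})\in(1,2)^{S-1}$ and increase $x_0$ from $0$ until the first $\lambda_a$ vanishes. The right side starts positive, has negative derivative, and has a negative limit. So it has a unique zero, which depends smoothly on the other coordinates.

By (2), the resulting point lies in $\mathcal V$, while points with slightly larger $x_0$ do not. These points form an $(S-1)$-dimensional graph $\Gamma\subseteq\partial\mathcal V$, on which the polynomial

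$$\Psi=(1-\gamma)x_0\sum_a\prod_{b\ne a}\lambda_b-\gamma\prod_a\lambda_a$$

vanishes.

Use the linear coordinates $x_0,\ x_1-x_0,\ x_2-x_0,\ x_3,\dots$. In these coordinates $\Psi$ has degree one in $x_0$ and total degree $k$. The forms $\lambda_a$ are pairwise non-proportional, and each divides all but one term of the sum. The two coefficients of $\Psi$ as a polynomial in $x_0$ are therefore coprime, so $\Psi$ is irreducible.

Suppose that the signs of nonzero polynomials $g_1,\dots,g_l$ determine $\mathcal V$. Their product vanishes on $\partial\mathcal V$, because all signs are locally constant where the product is nonzero. Two coprime polynomials have a common real zero set of dimension at most $S-2$. Since $\Psi$ and the product both vanish on $\Gamma$, the irreducible polynomial $\Psi$ divides some $g_i$. Hence $\deg g_i\ge k$. ∎

### Proof of Proposition 3.3

If simultaneous minimizers always exist, then $T_s^px=\sum_ap_aT_s^ax$. Hence $T_s^+x=\max_aT_s^ax$, and equality holds.

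Suppose that no simultaneous minimizer exists for some $s$ and $x$. By compactness,

$$\epsilon=\frac\gamma A\Big(\min_{P_s}\sum_a\langle P_{s,a},x\rangle-\sum_a\min_{P_s}\langle P_{s,a},x\rangle\Big)>0.$$

Set $r_{j,a}=x_j-\gamma\min_{P_j}\langle P_{j,a},x\rangle-\epsilon\mathbf 1[j=s]$. Then $T_j^ax=x_j$ for all $j\ne s$ and all $a$. The uniform decision $p$ satisfies $T_s^px=x_s$. Thus $x\in\mathcal V$. However, $\max_aT_s^ax=x_s-\epsilon$, so $x$ is not in the smaller set of (2). ∎

### Proof of Lemma 4.1

We use the elementary inequality

$$\operatorname{clip}(t;\alpha,\beta)-\operatorname{clip}(t';\alpha',\beta')\le\max(t-t',\ \alpha-\alpha',\ \beta-\beta').$$

Together with (1), it shows that the right side of (4) is a $\gamma$-contraction in $z$. So the solution exists and is unique. Since $T^-\le T^+$, it satisfies $T^-z\le z\le T^+z$ and lies in $\mathcal V$ by (2). If $w\in\mathcal V$, then $z=w$ solves (4).

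Write $\tau(v)=\max_j(v_j)_+$, and let $z=R(w)$, $z'=R(w')$. The same two inequalities give

$$\tau(z-z')\le\max\big(\tau(w-w'),\ \gamma\,\tau(z-z')\big).$$

As $\gamma<1$, this implies (5). ∎

### Proof of Theorem 4.2

Inequality (5) shows that $R$ preserves order. Applied in both directions, it shows that $R$ is $1$-Lipschitz.

For $v,v'\in\mathcal V$, the path $t\mapsto R((1-t)v+tv')$ has length at most $\|v-v'\|_\infty$, and hence exactly that length. With $v'$ fixed, these paths contract $\mathcal V$ to $v'$.

The vector $R(\max(v,v'))$ dominates $v$ and $v'$. Any upper bound $v''\in\mathcal V$ satisfies $v''=R(v'')\ge R(\max(v,v'))$. So least upper bounds exist, and greatest lower bounds are obtained in the same way.

For the last claim, let $t\in[0,1]^{\mathcal S}$ and let $\Phi(t)$ be the unique solution of

$$x_s=(1-t_s)T_s^-x+t_sT_s^+x,\qquad s\in\mathcal S.$$

The right side is a $\gamma$-contraction depending continuously on $t$, so $\Phi$ is continuous. By (2), its image is $\mathcal V$. If $T_s^-x<T_s^+x$ for all $s$ and all $x\in\mathcal V$, then $x$ determines $t$. In that case $\Phi$ is a continuous bijection from a compact space, and hence a homeomorphism.

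Otherwise, for some $s$ and $x$ we have $T_s^ax=x_s$ for every $a$. Then $r_s$ lies in the image of the Lipschitz map

$$\mathbb R^{\mathcal S}\to\mathbb R^{\mathcal A},\qquad x\mapsto\big(x_s-\gamma\min_{P_s}\langle P_{s,a},x\rangle\big)_a,$$

which does not depend on the rewards. This image has measure zero when $A>S$. ∎

### Proof of Lemma 4.3

Suppose $z_s<w_s$. Then (4) forces $z_s=T_s^+z$. Let $w'$ be $w$ with its $s$-th coordinate replaced by $\max(w_s,v_s)$. The vector $z$ also solves (4) for $w'$, so $R(w')=z$. By (2), (1) and (5),

$$v_s-z_s\le T_s^+v-T_s^+z\le\gamma\,\tau(v-z)\le\gamma\,\tau(v-w')=\gamma\max_{j\ne s}(v_j-w_j)_+.$$

If $z_s>w_s$, then $z_s=T_s^-z$. Replace $w_s$ by $\min(w_s,v_s)$ to obtain $w'$. Again $R(w')=z$, and

$$z_s-v_s\le T_s^-z-T_s^-v\le\gamma\,\tau(w'-v)=\gamma\max_{j\ne s}(w_j-v_j)_+.\qquad∎$$

### Proof of Theorem 4.4

Let $n=S-1$.

*Lower bound.* In Construction 2, formula (2) gives

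$$\mathcal V=\{x:x_1,\dots,x_n\in[0,1],\ x_0=\gamma\min_{j\ge1}x_j\}.$$

In the non-robust variant, the last condition becomes $\gamma\min_{j\ge1}x_j\le x_0\le\gamma\max_{j\ge1}x_j$. Both sets have diameter $1$.

For each $j\ge1$, both sets contain the point with $x_0=x_j=0$ and all other coordinates equal to $1$. The average $y$ of these $n$ points has $y_0=0$ and $y_j=1-1/n$ for $j\geq 1$. If $x\in\mathcal V$ is within $\epsilon$ of $y$, then

$$\epsilon\ge x_0\ge\gamma(1-1/n-\epsilon).$$

Hence $\epsilon\ge(1-1/n)\gamma/(1+\gamma)$.

*Setup for the upper bounds.* Scale the rewards so that $\operatorname{diam}\mathcal V=1$. Translate coordinates so that $\mathcal V\subseteq[0,1]^{\mathcal S}$, and translate $R$ accordingly. Lemma 4.3 is unaffected, since it involves only differences.

Write $y\in\operatorname{conv}\mathcal V$ as $y=\mathbb EX$, where $X$ is a random vector with finite support in $\mathcal V$. For $\epsilon\in[0,\frac12]$, put

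$$w_j=\operatorname{clip}(\tfrac12;\ y_j-\epsilon,\ y_j+\epsilon),\qquad z=R(w)\in\mathcal V.$$

Then $w\in[0,1]^{\mathcal S}$, $\|w-y\|_\infty\le\epsilon$, and

$$w_j\ge\min(y_j+\epsilon,\tfrac12)\ge\epsilon.\tag{7}$$

For two choices of $\epsilon$, we will prove that $y_s-z_s\le\epsilon$ for all $s$. The bound $z_s-y_s\le\epsilon$ follows by the same argument, using the second half of Lemma 4.3 and replacing every coordinate $t$ by $1-t$.

If $z_s\ge w_s$, there is nothing to prove. Otherwise, apply Lemma 4.3 to $v=X$ and take expectations:

$$y_s-z_s\le\gamma G,\qquad G=\mathbb E\max_{j\ne s}(X_j-w_j)_+.$$

It remains to show that $\gamma G\le\epsilon$.

*The general bound.* Take $\epsilon=\gamma/(1+\gamma)$. By (7), $G\le1-\epsilon$, and $\gamma(1-\epsilon)=\epsilon$.

*The exact bound.* Take $\epsilon=(1-1/n)\gamma/(1+\gamma)$ and put $\mu=1-\epsilon-2/n$. The hypothesis $n(1-\gamma)\ge4+2\gamma$ is equivalent to $\mu\ge\frac12$.

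Let $j^\ast\ne s$ be a random index attaining the maximum in $G$, and set $p_j=\mathbb E\big[X_j\mathbf 1[j^\ast=j]\big]$. Then $0\le p_j\le y_j$ and $\sum_{j\ne s}p_j\le1$. Since $X_j,w_j\in[0,1]$, we have $(X_j-w_j)_+\le X_j(1-w_j)$. With (7), this gives

$$G\le\sum_{j\ne s}p_j(1-w_j)\le\sum_{j\ne s}p_j\max(1-\epsilon-p_j,\tfrac12).$$

For $p\ge0$,

$$p(1-\epsilon-p)=\mu p+\frac1{n^2}-\Big(p-\frac1n\Big)^2\qquad\text{and}\qquad\frac p2\le\mu p.$$

So the $j$-th summand is at most $\mu p_j+1/n^2$. There are $n$ summands, and therefore

$$\gamma G\le\gamma(\mu+1/n)=\gamma(1-1/n-\epsilon)=\epsilon.\qquad∎$$

### Proof of Lemma 4.5

In both constructions, values depend on the policy only through its decision $p=\pi_c$ at the control state.

*Part 1.* In Construction 3, the values at $\top$ and $\bot$ are $1$ and $0$. Consider any convex combination of the kernels, with weight $\mu_j$ on $P^j$. Its value at $c$ is

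$$V(c)=\gamma\sum_{j\in J}\mu_j\langle b_j,p\rangle\ge0.$$

Equality holds under $P^\ast$, so the robust value at $c$ is $0$.

Fix an output $i$ and let $\nu=\sum_{j\in J_i}\mu_j$. Then $V(c)\ge\gamma\nu f_i(p)$ and $V(i)=\gamma(\nu V(c)+1-\nu)$. Since $f_i\le\frac12$,

$$V(i)-\gamma^2f_i(p)\ge\gamma(1-\nu)\big(1-\gamma(1+\nu)f_i(p)\big)\ge0.$$

The value $\gamma^2f_i(p)$ is attained by $P^j$ for a minimizing index $j\in J_i$. So, for the finite set and for its convex hull, the outputs have robust value $\gamma^2f(p)$ and all other coordinates are constant.

*Part 2.* In Construction 4, the value of $(g,0)$ under $P_\theta$ is

$$\sum_k(\gamma\eta\theta)^k\frac{g_k}{(\gamma\eta)^k}=g(\theta).$$

The chain states and $\bot$ cannot reach $c$, so their robust values do not depend on the policy. With $q_p=\sum_ap_aq_a$, the remaining values are

$$V(c)=\gamma q_p(\theta),\qquad V(i)=\frac{\gamma^2}2\big(q_p(\theta)+h_i(\theta)\big).$$

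As $q_p\ge0$ and $q_p(0)=0$, the robust value at $c$ is $0$.

By construction, $q_p(\theta_j)=\langle b_j,p\rangle$ and $q_p'(\theta_j)=0$. Fix $i$ and $\theta\in[0,1]$, and let $\theta_j$ be a node nearest to $\theta$ among those indexed by $J_i$. Taylor's theorem gives

$$q_p(\theta)\ge\langle b_j,p\rangle-\tfrac B2(\theta-\theta_j)^2.$$

Every other node indexed by $J_i$ is at distance at least $\delta/2$ from $\theta$, so $h_i(\theta)\ge B(\theta-\theta_j)^2$. Hence $q_p(\theta)+h_i(\theta)\ge f_i(p)$, with equality at the node of a minimizing index. The outputs therefore have robust value $\frac{\gamma^2}2f(p)$. ∎

### Proof of Lemma 4.6

Let $K$ be the complex. If $d=0$, it is a point and a constant map suffices. Assume $d\ge1$ and let $n=2d+1$. By connectedness, every maximal simplex has at least two vertices.

*Step 1: an ordered embedding.* Number the vertices $0,1,2,\dots$ so that every vertex other than $0$ is adjacent to an earlier one. Place vertex $k$ at $(k,k^2,\dots,k^n)$. Any set of at most $2d+2$ such points is affinely independent, by the Vandermonde determinant. The union of two simplices has at most $2d+2$ vertices, so this placement embeds $K$ in $\mathbb R^n$.

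We identify $K$ with its image. The first vertex is the origin, and later vertices are strictly larger than earlier ones in every coordinate.

*Step 2: a convex path to each simplex.* Let $\sigma$ be a maximal simplex with vertices $w_0<\dots<w_q$. Following earlier neighbors back from $w_0$ gives an edge path

$$0=v_0<v_1<\dots<v_h=w_0<v_{h+1}=w_1.$$

Set $t_{h+1}=1$ and $t_h=0$. Choose $t_{h-1}>\dots>t_0$ successively below $0$, with gaps so large that the velocities $e_i=(v_i-v_{i-1})/(t_i-t_{i-1})$ satisfy

$$0<e_1\le e_2\le\dots\le e_{h+1}.$$

This is possible because every increment is strictly positive in every coordinate.

Let $\rho_\sigma:(-\infty,1]\to K$ equal $0$ for $t\le t_0$, equal $v_i$ at $t_i$, and be affine between consecutive times. Each coordinate of $\rho_\sigma$ is convex and piecewise affine. Write $t_\sigma=t_0\le0$.

*Step 3: filling each simplex.* Take one action $(\sigma,i)$ for each maximal simplex $\sigma$ and each $i=0,\dots,\dim\sigma$. Choose $L\ge1$ with $(1-L)/2\le t_\sigma$ for all $\sigma$. For $p\in\Delta_{\mathcal A}$ and $\sigma$ as in Step 2, define

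$$m_\sigma=\sum_{i=0}^qp_{\sigma,i},\qquad\ell_k=\sum_{i=k}^qp_{\sigma,i}-L(1-m_\sigma)\quad(1\le k\le q),$$

$$F_\sigma(p)=\rho_\sigma(\ell_1)+\sum_{k=2}^q(\ell_k)_+(w_k-w_{k-1}).$$

The $\ell_k$ are affine in $p$ and $w_k-w_{k-1}>0$. So every coordinate of $F_\sigma$ is convex and piecewise affine. Since $1\ge\ell_1\ge\dots\ge\ell_q$, the following hold.

- **(a)** $F_\sigma(p)\in K$ for every $p$. If $\ell_1\le0$, then $F_\sigma(p)=\rho_\sigma(\ell_1)$ lies on the edge path. If $\ell_1>0$, then $F_\sigma(p)=w_0+\sum_{k=1}^q(\ell_k)_+(w_k-w_{k-1})$. The coefficients are nonincreasing and lie in $[0,1]$, so this point is in $\sigma$.
- **(b)** If $m_\sigma\le\frac12$, then all $\ell_k\le(1-L)/2\le t_\sigma$, and $F_\sigma(p)=0$.
- **(c)** If $m_\sigma=1$, then $F_\sigma(p)=\sum_ip_{\sigma,i}w_i$.

*Step 4: assembling the map.* Let $F=\sum_\sigma F_\sigma$. At most one $\sigma$ has $m_\sigma>\frac12$. So (a) and (b) give $F(\Delta_{\mathcal A})\subseteq K$. By (b) and (c), the image contains every maximal simplex. Hence $F(\Delta_{\mathcal A})=K$.

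Each coordinate $F_i$ is a maximum of finitely many affine functions. On the simplex these can be written as linear functions, say $F_i(p)=\max_{j\in J_i}\langle g_j,p\rangle$. Choose $C>0$ bounding all $|g_{j,a}|$, and put $b_j=(C\mathbf 1-g_j)/(4C)\in[0,\frac12]^{\mathcal A}$. The resulting min-map is $f=(C\mathbf 1-F)/(4C)$, and its image is an affine copy of $K$. ∎

### Proof of Theorem 4.7

Lemmas 4.5 and 4.6 show that statement 1 implies statements 3 and 4. They also give the claims about the length of the segment and the number of states. Statements 3 and 4 each imply statement 2.

Assume statement 2. The value $V^{\pi,P}$ is a rational function of $(\pi,P)$. By the Tarski–Seidenberg theorem, sets defined from semialgebraic sets by real quantifiers are semialgebraic, so $\mathcal V$ is semialgebraic. It is also nonempty, compact and connected. Every compact semialgebraic set is homeomorphic to a finite simplicial complex (Bochnak et al., 1998, Theorem 9.2.1). This gives statement 1. ∎

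### Proof of Proposition 5.1

For $t\in\mathbb R$, consider the equations $x_s=t$ and $x_j=T_j^{\pi_j}x$ for $j\ne s$. Their right sides define a monotone contraction $U_t$. Let $x(t)$ be its fixed point.

For a fixed kernel $P$, conditioning on the first step shows that $\alpha^P+t\beta^P$ solves the corresponding non-robust equations. Hence $U_t(\alpha^P+t\beta^P)\le\alpha^P+t\beta^P$, and iterating gives $x(t)\le\alpha^P+t\beta^P$. By rectangularity, the minimizers at $x(t)$ in the different states can be combined into one kernel, for which equality holds. Thus $x(t)=\xi(t)$.

A policy that agrees with $\pi$ outside $s$ therefore has robust value $\xi(t)$, where $t$ is its robust value at $s$. As the decision at $s$ ranges over $\Delta_{\mathcal A}$, this number ranges over a compact interval, by continuity. Finally, for $j\ne s$ we have $N\ge1$, so $\xi_j$ is a minimum of affine functions with slopes $\beta_j^P\in[0,\gamma]$. ∎
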